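# Horizon-Free Planning with the Maximal Variance and Related Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest variance that a policy can give to the total reward measures how much risk a decision problem contains. It is the value of a convex program, yet the known methods for computing it take exponential time. In this paper we settle the complexity of this quantity in episodic tasks. We give a fully polynomial approximation scheme that allows rewards of both signs and episodes of exponential expected length. It rests on a linear program of polynomial size that describes the return distributions of all policies up to a small Wasserstein distance. The same program approximates the entire mean-variance tradeoff. We also prove that exact computation is EXPTIME-complete for nonnegative rewards, and PSPACE-complete for finite horizon problems.

## 1. Introduction

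Planning in an episodic Markov Decision Process (MDP) usually means maximizing the expected total reward $J$. For this criterion the length of an episode hardly matters. A single linear program finds an optimal policy, even when the expected length is exponential in the size of the model (Bertsekas & Tsitsiklis, 1996). To our knowledge, no comparable guarantee is known for approximately optimizing criteria that involve the variance $V$ of the total reward.

The most basic such quantity is the *maximal variance* $\sigma^2$, the supremum of $V$ over all policies. It bounds the risk to which any controller can expose the system, and Piribauer (2024) uses it to measure the influence of the controller's choices. In Reinforcement Learning (RL), its restriction to Markov policies appears in variance dependent regret bounds (Zhou et al., 2023).

The variance of a fixed stationary policy is well understood. Sobel (1982) gave linear equations for it in the discounted case. Tamar et al. (2012) obtained them for episodic tasks, and used them to find local optima of mean-variance criteria. Global optimization has been more expensive. For finite horizons, Mannor & Tsitsiklis (2011) proved that variance minimization is NP-hard. They also gave approximation algorithms, and observed that variance maximization is a convex program of pseudopolynomial size. These methods are polynomial in the horizon and in the magnitude of the rewards. Xia & Yu (2025) give a policy iteration method that converges to a local optimum. For episodic tasks with nonnegative rewards, Piribauer et al. (2022) optimize $J-cV$ in exponential space, and Piribauer (2024) computes $\sigma^2$ in exponential time. We know of no hardness result for $\sigma^2$, and of no polynomial time approximation.

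In this work we consider three problems:

(a) Find a policy with $V\ge(1-\epsilon)\sigma^2$.

(b) Approximate every achievable tradeoff between $J$ and $\sqrt V$ to within $\epsilon\sigma$.

(c) Compute $\sigma^2$ exactly.

We solve (a) and (b) in time polynomial in the input length and in $1/\epsilon$, assuming only that episodes end. We show that (c) is intractable, although it is a convex problem. In particular, for nonnegative rewards exponential time is unavoidable.

Tamar et al. observed that the variance of an episode is an expected sum of local terms, once the accumulated reward is corrected by a value function. For the algorithm, a similar correction gives a coordinate in which the excursions of every policy are controlled by $\sigma$. For the lower bound, we draw on their observation and design the local terms so that maximizing a square amounts to minimizing one.

Several other ingredients are borrowed. Linear programs over occupation measures are classical (Altman, 1999), as are their finite relaxations (Lasserre et al., 2008). The correction by a value function is potential based shaping (Ng et al., 1999). Smoothing a solution of a translation invariant control problem is a device of Krylov (1997). Our reduction starts from a problem of Haase & Kiefer (2015), which Piribauer et al. (2022) used for variance penalties. The new step in the algorithm is to discretize with *signed* weights of high order, and still recover a true policy from every feasible point.

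## 2. Framework and Background

We first fix the model, and then explain why the usual discretization fails.

### 2.1. Definitions and Framework

An MDP has a finite state set $X$, an initial state $x_0$ and a terminal state $x^*$. Choosing action $u$ at a state $x\ne x^*$ draws a next state $y$ and a reward $r$ from a finite distribution $P(y,r|x,u)$. Probabilities and rewards are rational and written in binary. Rewards may have either sign. We write $n$ for the length of the input.

A policy may use the whole history, private memory and randomization. Let $\tau$ be the time at which $x^*$ is reached, and define

$$w_t\triangleq\sum_{k<t}r_k,\qquad B\triangleq w_\tau .$$

For a policy $\mu$, let $J_\mu=\mathbb E_\mu[B]$ and $V_\mu=\mathrm{Var}_\mu[B]$. The maximal variance is $\sigma^2\triangleq\sup_\mu V_\mu$.

**Assumption 2.1.** From every state and under every policy, $x^*$ is reached with probability one.

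The cycles between visits to a recurrent state, studied by Tamar et al. (2012), satisfy this assumption. So do finite horizon problems with a unary horizon, which are the *acyclic* MDPs.

We use the following standard facts (Bertsekas & Tsitsiklis, 1996, Chapter 2). The maximal expected total reward $J^*(x)$ is attained from all states by one stationary policy $\mu^*$. Both are computable in polynomial time. Taking all rewards equal to one gives an integer $H\le 2^{\mathrm{poly}(n)}$ that bounds the expected duration from every state under every policy. Repeated use of Markov's inequality yields

$$\Pr(\tau>2Hk)\le 2^{-k},\qquad k=1,2,\dots \tag{1}$$

In particular $\|B\|_4=O(H\max|r|)$.

For two laws on $\mathbb R$, the Wasserstein distance $W_2$ is the least value of $\|Z-Z'\|_2$ over their couplings. The mean and the standard deviation are both 1-Lipschitz with respect to $W_2$.

### 2.2. The Challenge of Long Episodes

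Good policies for variance criteria need to know $w_t$. The usual approach stores it on a grid of spacing $\Delta$, and replaces each reward by a random grid value with the same mean (cf. Kushner & Dupuis, 2001).

Consider a task that ends with probability $1/H$ at each step, and otherwise pays $\pm H^{-1/2}$ with equal probabilities. Its description has length $O(\log H)$ and its variance is about one. If $\Delta\ge H^{-1/2}$, a rounded reward has second moment at least $\Delta H^{-1/2}$. The rounded task therefore has variance at least of order $\Delta\sqrt H$, and an accurate grid must be exponentially fine. Pooling the rewards of successive steps is no general remedy, since the extent to which they cancel depends on the policy.

We need a coarse grid whose error per step is exponentially small. As the example shows, this requires giving up nonnegative rounding weights.

## 3. Formulae for the Trajectory Variance and its Scale

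For a stationary policy with value function $J$, Tamar et al. (2012, Proposition 3.1) prove that $V=(I-P')^{-1}\rho$. Here $P'$ is the transition matrix stopped at the end of the episode, and $\rho(x)$ is the variance of the next increment of $w_t+J(x_t)$. We use two related identities that hold for arbitrary policies. For a function $\Psi(x,w)$, define the local term

$$\delta\Psi(x,u,w)\triangleq\sum_{y,r}P(y,r|x,u)\Psi(y,w+r)-\Psi(x,w).$$

**Proposition 3.1.** *Fix any policy.*

*(a) If $\Psi(x,\cdot)$ is a polynomial for every $x$, then*

$$\mathbb E[\Psi(x^*,B)]=\Psi(x_0,0)+\mathbb E\sum_{t<\tau}\delta\Psi(x_t,u_t,w_t).$$

*(b) Let $M_t$ be the conditional expectation of $B$ given the history up to time $t$. Then $V=\mathbb E\sum_{t<\tau}(M_{t+1}-M_t)^2$. Consequently, $V\ge\mathrm{Var}[M_T]$ for every stopping time $T\le\tau$.*

*Proof.* (a) Write $\Psi(x_\tau,w_\tau)-\Psi(x_0,0)$ as a telescoping sum and condition each term on its past. The sum of the absolute values is bounded by a polynomial in $\tau$, which is integrable by (1).

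(b) The martingale $M_t$ is bounded in $L^2$ and ends at $B$, and its increments are orthogonal. The terms with $t<T$ sum in expectation to $\mathrm{Var}[M_T]$. □

For a stationary policy, taking $\Psi=(w+J(x))^2$ in (a) gives the equation of Tamar et al. We now use the value function of the *single* policy $\mu^*$ to follow *all* policies. Define

$$Y_t\triangleq w_t+J^*(x_t)-J^*(x_0).$$

**Lemma 3.2.** *For every policy $\mu$ and every $\lambda>0$,*

$$|J_\mu-J^*(x_0)|\le2\sigma,\qquad \Pr\nolimits_\mu\Big(\max_{t\le\tau}|Y_t|\ge\lambda\Big)\le\frac{5\sigma^2}{\lambda^2}. \tag{2}$$

*Moreover, either $\sigma=0$ or $2^{-\mathrm{poly}(n)}\le\sigma\le2^{\mathrm{poly}(n)}$, and the two cases can be distinguished in polynomial time.*

*Proof.* Choosing between $\mu$ and $\mu^*$ by a fair coin gives variance at least $(J_\mu-J^*(x_0))^2/4$. This proves the first inequality.

Let $T$ be the first time at which $|Y_t|\ge\lambda$, or $\tau$ if there is none. Follow $\mu$ until $T$ and $\mu^*$ afterwards. For this policy $M_T=Y_T+J^*(x_0)$. Proposition 3.1(b) gives $\mathrm{Var}[Y_T]\le\sigma^2$, and the first inequality gives $|\mathbb E Y_T|\le2\sigma$. Hence $\mathbb E Y_T^2\le5\sigma^2$, and Markov's inequality applies.

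If $r+J^*(y)-J^*(x)=0$ on every reachable transition, then $B$ is constant and $\sigma=0$. Otherwise, take a shortest path from $x_0$ that ends with a transition where this quantity is nonzero. Some policy follows this path with probability at least $2^{-\mathrm{poly}(n)}$, and at its end $|Y_t|\ge2^{-\mathrm{poly}(n)}$. The lower bound on $\sigma$ follows from (2), and the upper bound from (1). □

## 4. Linear Programming Based Algorithms

In this section we construct one linear program that represents all return distributions, and use it to solve problems (a) and (b).

We first put the MDP in a convenient form. Insert a new state on every transition $(x,u,y,r)$. Entering it pays zero, and its only action leads to $y$ and pays $r+J^*(y)-J^*(x)$. Give $x^*$ a single action, *stop*, with zero reward and no successor. Rewards are now a function $r(x,u)$ of the state and action, and we write $P(y|x,u)$ for the transitions. Policies of the two models correspond, and the total reward is shifted by the constant $-J^*(x_0)$.

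For the rest of this section, $w_t$, $B$ and $H$ refer to the new model. Its accumulated reward takes the same values as $Y_t$, so (2) holds with $w_t$ in place of $Y_t$.

### 4.1. Smoothing and interpolation

Fix an integer $D\ge2$. Let $\beta$ be the density of a sum of $D+2$ independent uniform variables on $[-2,2]$. It is a spline supported on $[-\omega,\omega]$, where $\omega\triangleq2D+4$. Its values at rational points are rational and computable in polynomial time.

For $a\in\mathbb R$, consider the nodes $l=\lfloor a\rfloor,\dots,\lfloor a\rfloor+D-1$. Let $L_l(a)$ be the Lagrange basis polynomial of node $l$ evaluated at $a$, and set $L_l(a)=0$ for other integers $l$. These weights may be negative.

**Lemma 4.1.** *For all $v,a\in\mathbb R$,*

*(a) $\sum_{i\in\mathbb Z}\beta(v+i)=1$;*

*(b) $\big|\beta(v-a)-\sum_lL_l(a)\beta(v-l)\big|\le2^{-D}$, and the left side vanishes if $|v-a|>\omega+D$.*

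*Proof.* (a) The identity holds almost everywhere for one uniform density, and is preserved by convolution. It holds everywhere because $\beta$ is continuous.

(b) The function $\beta$ is $D$ times continuously differentiable. Differentiating one uniform factor applies the operator $\phi\mapsto(\phi(\cdot+2)-\phi(\cdot-2))/4$ to the convolution of the others. Hence $|\beta^{(D)}|\le2^{-D}$. The Lagrange remainder is at most $\|\beta^{(D)}\|_\infty\prod_l|a-l|/D!$, and the product over the nodes is at most $D!$. The last claim follows from the support of $\beta$. □

### 4.2. The linear program

The program has two rational parameters, an accuracy $\epsilon\in(0,1)$ and a scale $s>0$. We count them as part of the input. Let $K$ be the least integer that is at least each of

$$2,\quad H+1,\quad \max|r|,\quad s,\quad 1/s,\quad 1/\epsilon,\quad \text{and the number of state-action pairs.}$$

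Then $\log K\le\mathrm{poly}(n)$. Set $D=\lceil c_0\log_2K\rceil$, where $c_0$ is an absolute constant fixed in the proof of Theorem 4.2.

Rare large excursions can carry most of the variance, so we use several grids. Let $G\ge 0$ be the least integer with $2^Gs\ge2DK^2$. For the *levels* $j=0,\dots,G$, define

$$A=\Big\lceil\frac{70\,\omega(G+1)}{\epsilon}\Big\rceil,\qquad \lambda_j=2^js,\qquad \Delta_j=\frac{\lambda_j}{A}.$$

Level $j$ uses the grid points $i\Delta_j$ with $|i|\le A+\omega$. There are two families of nonnegative variables:

- $f_j(x,u,i)$ is the flow through $(x,u)$ at grid point $i$ of level $j$.
- $g_j(x,i,i')$ is the flow at $x$ from point $i$ of level $j$ to point $i'$ of level $j+1$. It is defined for $j<G$ and $|i-2i'|\le3\omega$.

Variables with indices outside these ranges are zero. For every $i\in\mathbb Z$, put

$$\mathrm{Out}_j(x,i)=\sum_uf_j(x,u,i)+\sum_{i'}g_j(x,i,i'),$$

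$$\mathrm{In}_j(x,i)=\mathbf 1\{j=0,x=x_0\}\beta(i)+\sum_{i''}g_{j-1}(x,i'',i)+\sum_{x',u}P(x|x',u)\sum_lL_l\Big(\frac{r(x',u)}{\Delta_j}\Big)f_j(x',u,i-l).$$

Write $f^*_j(i)=f_j(x^*,\mathrm{stop},i)$. The constraints are

$$|\mathrm{Out}_j(x,i)-\mathrm{In}_j(x,i)|\le2K\,2^{-D}\quad\text{for all }j,x,i, \tag{3}$$

$$\sum_{j,x,u,i}f_j(x,u,i)\le K,\qquad\sum_{j,i}f^*_j(i)=1, \tag{4}$$

$$\sum_{j,i}\Delta_j^2f^*_j(i)\le\Big(\frac{\epsilon s}{14\omega}\Big)^2. \tag{5}$$

A feasible point defines a probability law $\nu_f$, linear in $f$, that puts mass $f^*_j(i)$ at $i\Delta_j$.

Both $D$ and $G$ are $O(\log K)$, and $A=O(\log^2K/\epsilon)$. For given $j$ and $x$, each state-action pair makes only $O(A+D)$ instances of (3) nontrivial. All coefficients have polynomial length. The program can therefore be written down in time $\mathrm{poly}(n,1/\epsilon)$. Its size depends on the episode length only through $\log H$.

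### 4.3. From policies to flows and back

**Theorem 4.2.** *Let Assumption 2.1 hold.*

*(a) If $s\ge\sigma$, then for every policy there is a feasible $(f,g)$ with $W_2(\mathrm{law}(B),\nu_f)\le\epsilon s$.*

*(b) For every $s>0$ and every feasible $(f,g)$, there is a policy with $W_2(\mathrm{law}(B),\nu_f)\le\epsilon s$. If $(f,g)$ is rational, each step of this policy takes expected time polynomial in $n$ and in the length of $(f,g)$.*

*Proof.* Call a quantity *negligible* if it is at most $(KD)^{O(1)}2^{-D/2}$, where the implied constant is absolute and independent of $c_0$. Two negligible terms occur below. Since $\epsilon^2s^2\ge K^{-4}$, we can fix $c_0$ so that both are at most $\epsilon^2s^2/4$.

(a) Fix a policy. For $0\le t\le\tau$, let $j_t$ be the least $j\ge0$ with $|w_0|,\dots,|w_{t+1}|\le2^js$, and set $j_{-1}=0$. Since $w_{t+1}=w_t+r(x_t,u_t)$, the level $j_t$ is determined before $x_{t+1}$ is drawn.

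Let $\mathcal C$ be the event $j_\tau>G$. It implies $\tau>2DK$, so $\Pr(\mathcal C)\le2^{-D}$ by (1). Define

$$f_j(x,u,i)=\mathbb E\sum_t\mathbf 1\{x_t=x,\ u_t=u,\ j_t=j\}\,\beta\Big(i-\frac{w_t}{\Delta_j}\Big),$$

$$g_j(x,i,i')=\mathbb E\sum_t\mathbf 1\{x_t=x,\ j_{t-1}\le j<j_t\le G\}\,\beta\Big(i-\frac{w_t}{\Delta_j}\Big)\beta\Big(i'-\frac{w_t}{\Delta_{j+1}}\Big).$$

In every nonzero term $|w_t|\le\lambda_j$, so the indices lie in the permitted ranges. By Lemma 4.1(a),

$$\mathrm{Out}_j(x,i)=\mathbb E\sum_t\mathbf 1\{x_t=x,\ j_{t-1}\le j\le j_t\le G\}\,\beta\Big(i-\frac{w_t}{\Delta_j}\Big). \tag{6}$$

We compare this with the three terms of $\mathrm{In}_j(x,i)$. The second term is exactly the part of (6) with $j_{t-1}<j$. By Lemma 4.1(b), the third term is within $2^{-D}\mathbb E\tau\le K2^{-D}$ of

$$\mathbb E\sum_{t<\tau}\mathbf 1\{j_t=j\}P(x|x_t,u_t)\,\beta\Big(i-\frac{w_{t+1}}{\Delta_j}\Big)=\mathbb E\sum_{t\ge1}\mathbf 1\{x_t=x,\ j_{t-1}=j\}\,\beta\Big(i-\frac{w_t}{\Delta_j}\Big).$$

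The first term extends the last sum to $t=0$. The extended sum is the part of (6) with $j_{t-1}=j$, together with the terms where $j_t>G$. Those terms contribute at most $\Pr(\mathcal C)$.

Now add $\Pr(\mathcal C)$ to $f_0^*(0)$. The imbalance is at most $(K+2)2^{-D}$, which proves (3). Constraint (4) follows from Lemma 4.1(a) and $\mathbb E[\tau+1]\le K$.

For $j\ge1$, Lemma 3.2 gives $\Pr(j_\tau=j)\le5\sigma^2/\lambda_{j-1}^2$. The left side of (5) is therefore at most

$$\Delta_0^2+\sum_{j=1}^G\frac{5\sigma^2\Delta_j^2}{\lambda_{j-1}^2}\le\frac{(1+20G)s^2}{A^2}\le\Big(\frac{\epsilon s}{14\omega}\Big)^2 .$$

It remains to couple the two laws. On $\mathcal C$ set $Z=0$. Otherwise set $Z=i\Delta_{j_\tau}$ with probability $\beta(i-B/\Delta_{j_\tau})$. Then $Z$ has law $\nu_f$, and $|B-Z|\le\omega\Delta_{j_\tau}$ outside $\mathcal C$. By (5) and Cauchy–Schwarz,

$$\mathbb E(B-Z)^2\le(\epsilon s/14)^2+\|B\|_4^2\,2^{-D/2}.$$

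The last term is negligible, which proves (a).

(b) Let $q$ be a common denominator of $\Delta_0$ and the rewards. On the lattice $\mathbb Z/q$ define

$$b_j(z)=\frac{\beta(z/\Delta_j)}{q\Delta_j}.$$

The points $z/\Delta_j$ form $q\Delta_j$ cosets of $\mathbb Z$, so $b_j$ is a probability distribution by Lemma 4.1(a).

*The policy.* Its memory is a level $j$ and a number $z\in\mathbb Z/q$. Initially $j=0$ and $z=i\Delta_0+\theta$, where $i$ has probability $\beta(i)$ and $\theta\sim b_0$ independently. At state $x$, the policy selects one of the following options with probability proportional to its weight.

- Action $u$ has weight $\sum_if_j(x,u,i)\,b_j(z-i\Delta_j)$. The policy plays $u$ and adds $r(x,u)$ to $z$.
- Refresh $(i,i')$ has weight $g_j(x,i,i')\,b_j(z-i\Delta_j)$. The policy moves to level $j+1$, sets $z=i'\Delta_{j+1}+\theta$ with a fresh $\theta\sim b_{j+1}$, and selects again.

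The total weight is

$$m(x,j,z)=\sum_i\mathrm{Out}_j(x,i)\,b_j(z-i\Delta_j).$$

If it is zero, the policy *fails*, and plays $\mu^*$ from then on. There are at most $G$ refreshes. For rational $(f,g)$ the weights are rational, and $b_j$ can be sampled by rejection from the uniform law on its support. This gives the claimed running time.

*The memory follows the accumulated reward.* Initially $|z-w|\le2\omega\Delta_0$. Actions leave $z-w$ unchanged. A refresh from level $j$ moves $z$ by at most $\omega\Delta_j+3\omega\Delta_j+\omega\Delta_{j+1}=6\omega\Delta_j$. Summing over the levels, we have at all times before failure

$$|z-w|\le6\omega\Delta_j . \tag{7}$$

*The weights are almost an occupation measure.* The triple $(x,j,z)$ is a Markov chain, which we kill when it stops or fails. Let $\mathcal P$ be its substochastic transition matrix and $m_0$ its initial law. Put $e=m-m_0-m\mathcal P$.

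By the definition of the policy, $(m_0+m\mathcal P)(x,j,z)$ equals $\sum_i\mathrm{In}_j(x,i)\,b_j(z-i\Delta_j)$ with one change. Writing $r=r(x',u)$, the coefficient of $P(x|x',u)f_j(x',u,i)$ is

$$b_j(z-i\Delta_j-r)\qquad\text{in place of}\qquad\sum_lL_l(r/\Delta_j)\,b_j(z-(i+l)\Delta_j).$$

By Lemma 4.1(b), these two functions of $z$ differ by at most $2^{-D}/(q\Delta_j)$, and on at most $(2\omega+2D+1)q\Delta_j$ lattice points. Let $N_c$ be the number of nontrivial constraints in (3). Using (3) and (4),

$$\|e\|_1\le\eta\triangleq\big(2\omega+2D+1+2N_c\big)K\,2^{-D}=(KD)^{O(1)}2^{-D}.$$

The chain is killed almost surely from every starting point, by Assumption 2.1 and the bound on the number of refreshes. Hence $\|m\mathcal P^k\|_1\to0$, and iterating the definition of $e$ gives

$$m=(m_0+e)\sum_{k\ge0}\mathcal P^k .$$

Let $S$ be the diagonal matrix of the probabilities of selecting *stop*. The law of the memory at a stop without failure is the subprobability $\Gamma=m_0\sum_k\mathcal P^kS$. On the other hand, $\Gamma'=mS$ is the law of $(j,i\Delta_j+\theta)$, where $(j,i)\sim f^*$ and $\theta\sim b_j$. The chain stops at most once, so each row of $\sum_k\mathcal P^kS$ sums to at most one. Therefore

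$$\|\Gamma'-\Gamma\|_1\le\|e\|_1\le\eta .$$

*The coupling.* We can thus couple the run with $(j,i,\theta)$ so that, outside an event of probability at most $\eta$, it stops without failure and with memory $(j,i\Delta_j+\theta)$. Put $Z=i\Delta_j$, which has law $\nu_f$. Outside the exceptional event, (7) gives $|B-Z|\le7\omega\Delta_j$. Always $|Z|\le2\lambda_G\le8DK^2$. By (5) and Cauchy–Schwarz,

$$\mathbb E(B-Z)^2\le\epsilon^2s^2/4+\sqrt\eta\,\big(\|B\|_4+8DK^2\big)^2 .$$

The last term is negligible, which proves (b). □

### 4.4. Optimizing the criteria

**Theorem 4.3.** *Under Assumption 2.1, a policy with $V\ge(1-\epsilon)\sigma^2$, and an estimate of $\sigma^2$ with relative error at most $\epsilon$, can be computed in time $\mathrm{poly}(n,1/\epsilon)$.*

*Proof.* If $\sigma=0$, any policy will do. Otherwise Lemma 3.2 provides polynomially many powers of two, one of which lies in $[\sigma,2\sigma)$. For each such $s$, build the program with accuracy $\epsilon_1=\epsilon/8$, and skip it if it is infeasible.

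The variance of $\nu_f$ is a concave quadratic function of $f$. It can be maximized exactly in polynomial time by convex quadratic programming (Kozlov et al., 1979). Let $v_s^2$ be the maximum. By Theorem 4.2(b), the associated policy has standard deviation at least $v_s-\epsilon_1s$. Return the policy for which this lower bound is largest, and use the square of the bound as the estimate.

For $s\in[\sigma,2\sigma)$, Theorem 4.2(a) gives $v_s-\epsilon_1s\ge\sigma-2\epsilon_1s\ge(1-4\epsilon_1)\sigma$. Finally, $(1-4\epsilon_1)^2\ge1-\epsilon$. □

**Theorem 4.4.** *Under Assumption 2.1, one can compute in time $\mathrm{poly}(n,1/\epsilon)$ a list of $O(1/\epsilon)$ policies such that, for every policy $\mu$, some listed $\mu'$ satisfies*

$$|J_{\mu'}-J_\mu|\le\epsilon\sigma,\qquad\sqrt{V_{\mu'}}\le\sqrt{V_\mu}+\epsilon\sigma .$$

*The mean and standard deviation of each listed policy are computed to within $\epsilon\sigma$.*

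*Proof.* The case $\sigma=0$ is trivial. Otherwise use Theorem 4.3 to find $s\in[\sigma,3\sigma]$, and build the program with accuracy $\epsilon_1=\epsilon/9$. Cover $[-3s,3s]$ by $O(1/\epsilon)$ intervals of length $\epsilon_1s$. For an interval with midpoint $c$, minimize $\int(z-c)^2d\nu_f$ over the feasible points for which the mean of $\nu_f$ lies in the interval. This is a linear program. If it is feasible, list the policy of its solution, with the mean and standard deviation of $\nu_f$ as estimates.

Given $\mu$, take $\nu_f$ from Theorem 4.2(a). Its mean lies in one of the intervals, by (2). The solution for that interval has mean within $\epsilon_1s$ of that of $\nu_f$. Its standard deviation exceeds that of $\nu_f$ by at most $\epsilon_1s/2$. The two passages between policies and flows each add at most $\epsilon_1s$ to both errors, and $3\epsilon_1s\le\epsilon\sigma$. □

Searching the list gives global guarantees for the criteria that Tamar et al. (2012) optimize locally:

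- It maximizes $J-c\sqrt V$ to within $O((1+c)\epsilon\sigma)$.
- It solves either constrained problem with errors $O(\epsilon\sigma)$ in the mean and in the standard deviation.
- If the best Sharpe ratio is $J/\sqrt V$, it finds one of at least $(J-O(\epsilon\sigma))/(\sqrt V+O(\epsilon\sigma))$, whenever this numerator is positive.

The program is not restricted to two moments. For any efficiently computable 1-Lipschitz utility, the expected utility under $\nu_f$ is linear in $f$. It can therefore be maximized to within $\epsilon\sigma$ in time $\mathrm{poly}(n,1/\epsilon)$.

## 5. Hardness of Exact Optimization

We now show that the approximation in Theorem 4.3 cannot be avoided. The reduction is from the following *exact reward problem*. The input is an MDP satisfying Assumption 2.1, with nonnegative integer rewards $r(x,u)$, and a positive integer $N$. The question is whether some policy achieves $B=N$ almost surely. This problem is EXPTIME-hard, and PSPACE-hard for acyclic MDPs (Haase & Kiefer, 2015; see also Piribauer et al., 2022, Section 4.2).

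The exact reward problem asks for the reward to be concentrated, whereas our objective asks for it to be spread. We reverse the objective by adding side exits, whose first two moments cancel the local terms in Proposition 3.1(a).

**Theorem 5.1.** *For nonnegative integer rewards, deciding whether $\sigma^2\ge\vartheta$ for a given rational $\vartheta$ is EXPTIME-complete. For acyclic MDPs it is PSPACE-complete, with nonnegative or with arbitrary rewards.*

*Proof.* Take an instance of the exact reward problem, and rename its terminal state $x^\circ$. We may assume $x_0\ne x^\circ$. Let $h(x)$ be the maximal expected number of steps from $x$ to $x^\circ$. Put $L=1+\max_xh(x)$ and $\kappa(x)=L-h(x)\ge1$. For each pair $(x,u)$ with $x\neq x^\circ$, let

$$\bar h=\sum_yP(y|x,u)h(y)\le h(x)-1,\qquad p=\frac{\kappa(x)}{L-\bar h}\in(0,1),\qquad\gamma=h(x)-p\bar h\ge1 .$$

*The new MDP.* With probability $p$, action $u$ behaves as before. With probability $1-p$, it moves to a new terminal state $x^*$ and pays a random reward with mean $m_1$ and second moment $m_2$, chosen below for each pair. The state $x^\circ$ moves to $x^*$ with zero reward. For constants $c,\Lambda,C$, define $\Psi(x^*,w)=(w-c)^2$ and, for the original states,

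$$\Psi(x,w)=(w-c)^2+\kappa(x)(w-N)^2+h(x)(\Lambda w+C).$$

The choice of $p$ cancels the terms in $w^2$. For $x\ne x^\circ$ and $r=r(x,u)$, what remains is

$$\begin{aligned}\delta\Psi(x,u,w)={}&p\,[2(w-c)r+r^2]+(1-p)[2(w-c)m_1+m_2]\\&+\kappa(x)[2(w-N)r+r^2]+p\bar h\Lambda r-\gamma(\Lambda w+C).\end{aligned}$$

We make this vanish identically. Set $\Lambda=2L\max r+1$ and

$$m_1=\frac{\gamma\Lambda-2(p+\kappa(x))r}{2(1-p)} .$$

This cancels the coefficient of $w$, and $m_1>0$ because $p+\kappa(x)<L$. All expected rewards of the new MDP are now determined. Let $c$ be its maximal expected total reward from $x_0$.

Cancelling the constant term determines $m_2$ as an affine function of $C$, with slope $\gamma/(1-p)\ge1$. Choose $C$ so that $m_2\ge m_1^2$ for all pairs. The exit reward is $m_2/m_1$ with probability $m_1^2/m_2$, and zero otherwise. All these numbers are computable in polynomial time.

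The only nonzero local term is now $\delta\Psi=-L(w-N)^2$, at $x^\circ$. Proposition 3.1(a) gives, for every policy,

$$\mathbb E(B-c)^2=\Psi(x_0,0)-L\,\mathbb E\big[(B-N)^2\,\mathbf 1\{x^\circ\text{ is visited}\}\big]. \tag{8}$$

*Fixing the mean.* Add a new initial state that tosses a fair coin. One side leads to $x_0$. The other leads to a state with two actions, which terminate with rewards $0$ and $2c$. Put $\vartheta=(\Psi(x_0,0)+c^2)/2$. By (8), every policy of the resulting MDP satisfies

$$V\le\mathbb E(B-c)^2=\vartheta-L\,\mathbb E\big[(B-N)^2\,\mathbf 1\{x^\circ\text{ is visited}\}\big]. \tag{9}$$

Suppose that some policy of the original MDP achieves $B=N$ almost surely. Follow it on the first branch, and let $J'\in[0,c]$ be the mean there. On the second branch, randomize so that the mean is $2c-J'$. The overall mean is $c$, and (9) gives $V=\vartheta$.

Conversely, suppose $\sigma^2\ge\vartheta$. Then the last expectation in (9) has infimum zero. A policy of the new MDP induces one of the original MDP. For each $T$, that expectation is at least $\frac12p_{\min}^T$ times the probability of the event $\{\tau\le T,\ B\ne N\}$ in the original MDP, where $p_{\min}$ is the smallest $p$.

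The least probability of this event is attained by one of finitely many deterministic $T$-step policies, so it is zero. By König's lemma, a single deterministic policy makes it zero for all $T$. By Assumption 2.1, this policy achieves $B=N$ almost surely.

The construction preserves Assumption 2.1, acyclicity and nonnegativity. Clearing denominators makes the rewards integers. This proves both lower bounds.

*Upper bounds.* For nonnegative integer rewards, $\sigma^2$ is computable in exponential time (Piribauer, 2024, Section 5).

In an acyclic MDP there are finitely many deterministic policies. Their pairs $(\mathbb EB,\mathbb EB^2)$ are rationals of polynomial length, since no trajectory repeats a transition. General policies give the convex hull of these pairs. As $V=\min_c\mathbb E(B-c)^2$, the minimax theorem gives

$$\sigma^2=\min_c\Phi(c),\qquad\Phi(c)\triangleq\max_\mu\mathbb E_\mu(B-c)^2 .$$

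The function $\Phi$ is the maximum of finitely many parabolas with leading coefficient one. Its minimizer is the vertex of one parabola or the crossing point of two, and so is a rational of polynomial length. For each such $c$, depth-first recursion on $(x,w)$ evaluates $\Phi(c)$ in polynomial space. Enumerating these values of $c$ computes $\sigma^2$. □

The last argument also shows that $\sigma^2$ has polynomial length in the acyclic case. Hence the dependence on $1/\epsilon$ in Theorem 4.3 cannot be reduced to $\mathrm{poly}(\log(1/\epsilon))$ unless P = PSPACE.

## 6. Conclusion

This work determined the complexity of the maximal variance of an episodic task. Exact computation is EXPTIME-complete for nonnegative rewards and PSPACE-complete for finite horizons. An arbitrarily good relative approximation takes polynomial time, for rewards of both signs and regardless of the episode length. The underlying linear program represents the return distributions of all policies, and so applies to other risk criteria as well.

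Several questions remain. First, for cyclic tasks with rewards of both signs, we give no upper bound on the exact problem. Second, our program uses the fact that rewards act on the memory by translation. Discounting adds a dilation, and we do not know whether the dependence on the effective horizon stays logarithmic. Third, the guarantee of Theorem 4.4 is additive in $\sigma$, so it says little about policies whose variance is far below the maximal one. Lastly, our algorithms require the model, and we have not tested them numerically. It would be interesting to learn the randomized memory of Section 4.3 from simulated trajectories.
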